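# The number of iterations of scenario decomposition for downside risk minimization with normal returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scenario decomposition algorithm of Rysz, Vinel, Krokhmal, and Pasiliao stops within $N$ iterations on a problem with $N$ scenarios. We ask how many iterations it takes on the kind of problem on which it was tested: minimization of a higher-moment coherent risk measure of order $p\ge1$ over a polytope of portfolios, with independent normal scenarios. The instance is fixed, its tail cutoff lies above the mean loss, and two nondegeneracy conditions are assumed. Unless the algorithm, run on the normal distribution itself, lands exactly on the optimum, the number of iterations is almost surely of order $\ln\ln N$. Under a further general-position condition on the errors, it equals $\ln\ln N/\ln\lambda+O(1)$, where $\lambda^d(\lambda-p)=p+d+1$ and $d$ is the dimension of the optimal face. This further condition is automatic for $d=1$, and for every $d\ge1$ all the hypotheses hold on a nonempty open set of instances. If the optimum is hit exactly and $p>1$, the number of iterations stays bounded.

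**Keywords:** Stochastic optimization, scenario decomposition, conditional value-at-risk, higher-moment coherent risk measures, order of convergence, acute simplices.

## 1 Introduction and Motivation

A downside risk measure depends only on the scenarios in the tail of the loss distribution, but the tail itself depends on the decision. A standard example is the portfolio problem

$$\min_{x\in C}\ \rho(-\mathbf r^\top x),\qquad \rho(X)=\min_\eta\ \eta+(1-\alpha)^{-1}\|(X-\eta)_+\|_p, \tag{1}$$

where $\mathbf r$ is the vector of returns and $\alpha\in(0,1)$. For $p=1$, $\rho$ is Conditional Value-at-Risk (CVaR) (Rockafellar and Uryasev, 2000). For $p>1$, it is a higher-moment coherent risk measure (Krokhmal, 2007).

Rysz et al. (2015) solve scenario versions of (1) by keeping the tail scenarios of all past iterates separate and aggregating the rest. They bound the number of iterations by the number $N$ of scenarios, and report substantial savings on normal samples. In this work we study the number $T_N$ of iterations that their algorithm takes on such samples.

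For normal returns, the tails of different portfolios are half-spaces tangent to one ellipsoid. Finitely many suboptimal tails therefore never cover the optimal tail. The uncovered part lies over a Voronoi cell of the past errors, and its size and barycenter determine the next error.

Under assumptions (G1)–(G3) of Section 2, we deduce that $T_N$ is almost surely of order $\ln\ln N$, unless the run on the normal distribution itself hits the optimum exactly. If the errors of that run also satisfy a general-position condition, then

$$T_N=\frac{\ln\ln N}{\ln\lambda}+O(1),\qquad \lambda^d(\lambda-p)=p+d+1,$$

where $d$ is the dimension of the optimal face. The exact constant can be found because successive Voronoi cells are acute simplices, each approximately an inversion of the previous one.

Espinoza and Moreno (2014) developed scenario aggregation for CVaR. It was extended to two-stage programs by Song and Luedtke (2015), and to continuous distributions by Ramirez-Pico and Moreno (2022). Forcier and Leclère (2022) proved convergence and a cutting-plane type complexity bound for these partition methods. García-Bertrand and Mínguez (2014) proposed a CVaR method that repeatedly identifies tail scenarios, and Fairbrother et al. (2022) studied aggregation outside a union of tails. We know of no earlier order of convergence, or matching bounds on the iteration count, for the algorithm considered here.

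Two other precedents should be mentioned. The sequential secant method has order at least the positive root of $\lambda^d(\lambda-1)=1$ under a general-position assumption (Ortega and Rheinboldt, 1970, Section 11.3), and the same number appears in our general bound for CVaR. Portnoy and Koenker (1997) exploit the fact that few observations are in doubt near an accurate solution, which we use in the final iterations.

Section 2 describes the algorithm and its limit as $N\to\infty$. Section 3 determines the order of convergence of that limit, and Section 4 counts iterations on samples. Section 5 constructs instances that attain the exact count for every $d\ge1$.

## 2 Scenario Decomposition with Normal Returns

Let $n\ge2$, let $\mathbf r$ be normal with nonsingular covariance matrix $\Sigma$, and let $C\subset\mathbb R^n$ be a fixed polytope in the hyperplane $\mathbf 1^\top x=1$. In particular, any constraint on the expected return refers to the true mean.

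With $y=\Sigma^{1/2}x$, the loss becomes $\langle a+Z,y\rangle$, where $Z$ has the standard normal law $\gamma$. The feasible set becomes a polytope $Y$ in an affine hyperplane $\mathcal A$ that misses the origin.

For a standard normal scalar $G$, let $c_0=\rho(G)>0$, and let $\kappa$ be the minimizing $\eta$ in (1). The risk of $y$ is $f(y)=\langle a,y\rangle+c_0|y|$. It has a unique minimizer $y^*$ on $Y$, which lies in the relative interior of a face $F$ of dimension $d$. We assume throughout:

(G1) *$\kappa>0$;*

(G2) *$\langle a,\cdot\rangle$ has a unique minimizer on $Y$;*

(G3) *the set of minimizers of $\langle\nabla f(y^*),\cdot\rangle$ on $Y$ is $F$.*

Condition (G1) holds, for example, when $\alpha>1/2$ and $p=1,2,3$. Condition (G3) is strict complementarity.

The letters $c,K$ denote positive constants, independent of the iteration and of $N$, that may change between occurrences. We write $A\lesssim B$ for $A\le KB$, and $A\asymp B$ when $A\lesssim B\lesssim A$. A quantity is *small* if it is below a suitable constant.

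For $\zeta=(y,\eta)$ put $\ell_\zeta(z)=\langle y,z\rangle-\eta$. For a set $B$, let $Z^B$ equal $Z$ when $Z\notin B$ and $\mathsf E[Z\mid Z\in B]$ otherwise. Define

$$\Phi_B(\zeta)=\langle a,y\rangle+\eta+(1-\alpha)^{-1}\|\ell_\zeta(Z^B)_+\|_p,\qquad \Phi=\Phi_\emptyset .$$

The smooth function $\Phi$ is minimized on $Y\times\mathbb R$ at $\zeta^*=(y^*,\kappa|y^*|)$. Jensen's inequality gives $\Phi_B\le\Phi$, and near $\zeta^*$,

$$\Phi(\zeta)-\Phi_B(\zeta)\lesssim\int_B(\ell_\zeta)_+^p\,d\gamma. \tag{2}$$

A hat indicates that $\gamma$ is replaced by the empirical law $\gamma_N$ of independent scenarios $Z_1,\dots,Z_N$.

The master problem of Rysz et al. (2015) adds up the constraints of the aggregated scenarios. By convexity their excess variables may be taken equal, so the master minimizes a function $\hat\Phi_B$. Their algorithm thus reads as follows.

**Step 0:** Set $\hat B_0=\mathbb R^n$ and $t=1$.

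**Step 1:** Find any minimizer $\zeta'_t=(y_t,\eta'_t)$ of $\hat\Phi_{t-1}:=\hat\Phi_{\hat B_{t-1}}$ on $Y\times\mathbb R$.

**Step 2:** Let $\eta_t$ be the largest minimizer of $\hat\Phi(y_t,\cdot)$, and put $\zeta_t=(y_t,\eta_t)$. If $\hat\Phi(\zeta_t)\le\hat\Phi_{t-1}(\zeta_t')$, stop with $T_N=t$.

**Step 3:** Set $\hat B_t=\hat B_{t-1}\cap\{\ell_{\zeta_t}\le0\}$, increase $t$, and return to Step 1.

For $p=1$ the inequality in Step 3 is strict, so the scenario at the quantile is separated too. This agrees with the sorting procedure in Section 3.1 of their paper.

For any points $y_1,\dots,y_t$, put

$$B_t=\{z:\langle y_s,z\rangle\le\kappa|y_s|,\ s\le t\},\qquad \Phi_t=\Phi_{B_t}.$$

Every $B_t$ contains the ball $|z|\le\kappa$. The *limiting run* is the algorithm applied to $\gamma$: the point $y_{t+1}$ is obtained by minimizing $\Phi_t$ on $Y\times\mathbb R$.

**Definition 1** An instance is *exceptional* if its limiting run reaches $y^*$ in finitely many steps. A nonexceptional instance is *regular* if, for some $K$ and infinitely many $t$, the convex hull of the vectors $(y_s-y^*)/|y_s-y^*|$, $t-d\le s\le t$, contains a $d$-dimensional ball of radius $e^{-Kt}$ centered at the origin.

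### 2.1 Properties of the Master Problem

**Lemma 1** *Let $\zeta^0\in\mathcal A\times\mathbb R$. Let $D$ be a ball at whose center $\ell_{\zeta^0}$ is zero if $p=1$, and positive if $p>1$. Then, uniformly over sets $B$ disjoint from $D$ and over $\zeta,\zeta'\in\mathcal A\times\mathbb R$ near $\zeta^0$,*

$$\Phi_B(\zeta)+\Phi_B(\zeta')-2\Phi_B\big(\tfrac12(\zeta+\zeta')\big)\gtrsim|\zeta-\zeta'|^2. \tag{3}$$

**Proof:** Put $\varrho=|\zeta-\zeta'|$. Since $0\notin\mathcal A$, the vector $\zeta-\zeta'$ is at distance $\gtrsim\varrho$ from the line $\mathbb R\bar\zeta$ for every $\bar\zeta$ near $\zeta^0$.

Let $p=1$, and let $\bar\zeta$ be the midpoint. The restriction of $\ell_\zeta-\ell_{\zeta'}$ to the hyperplane $\ell_{\bar\zeta}=0$ has norm $\gtrsim\varrho$. For small $c$, the set

$$\{|\ell_\zeta-\ell_{\zeta'}|\ge4c\varrho,\ |\ell_{\bar\zeta}|\le c\varrho\} \tag{4}$$

therefore meets $D$ in measure $\gtrsim\varrho$. The nonnegative function $(\ell_\zeta)_++(\ell_{\zeta'})_+-2(\ell_{\bar\zeta})_+$ is at least $c\varrho$ on this set, which proves (3).

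Let $p>1$, and shrink $D$ so that $\ell_\zeta\asymp1$ on it. The second derivative of $A(\zeta)=\|\ell_\zeta\mathbf 1_D\|_p$ in a direction $\dot\zeta$ parallel to $\mathcal A\times\mathbb R$ is

$$(p-1)A^{1-p}\min_{s\in\mathbb R}\int_D\ell_\zeta^{p-2}\,\ell_{\dot\zeta-s\zeta}^2\,d\gamma\gtrsim|\dot\zeta|^2.$$

The norm in $\Phi_B$ is $(A^p+A_1^p)^{1/p}$, where $A_1\ge0$ is convex and bounded uniformly in $B$. This expression is convex and nondecreasing in $(A,A_1)$, and its derivative in $A$ is bounded below. Hence (3) follows. □

**Lemma 2** *(a) The limiting run is uniquely determined until it reaches $y^*$. If it never does, it converges to $y^*$.*

*(b) Let $y_1$ be its first point, and suppose $p>1$ or $y_1\ne y^*$. Let $y_2,\dots,y_t\in Y$ be arbitrary, and let $\Psi$ be a convex function within $\varepsilon$ of $\Phi_t$ on the unit ball about $\zeta^*$. If $\varepsilon'=\varepsilon+\min_s|y_s-y^*|$ is small, then every minimizer $\zeta$ of $\Psi$ on $Y\times\mathbb R$ lies in $F\times\mathbb R$ and satisfies $|\zeta-\zeta^*|^2\lesssim\varepsilon'$.*

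**Proof:** The first point is unique by (G2). If $y\ne y_1$, the hyperplane $\ell_\zeta=0$ meets the complement of $B_1$, so Lemma 1 applies at $\zeta$. Thus no segment of minimizers of $\Phi_t$, $t\ge1$, has varying $y$.

For $s\le t$, the convex function $\Phi_t\le\Phi$ touches $\Phi$ at $(y_s,\kappa|y_s|)$, and so has the same gradient there. Consequently

$$f(y^*)\ge\min\Phi_t\ge f(y_s)+\langle\nabla f(y_s),y_{t+1}-y_s\rangle .$$

As in Kelley (1960), every limit point of the run is therefore optimal. The inequality also shows that no suboptimal point is repeated.

For (b), use this tangency at the $y_s$ nearest to $y^*$. Together with Lemma 1, it gives

$$\Phi_t(\zeta)\ge\Phi(\zeta^*)-K\varepsilon'+c|\zeta-\zeta^*|^2$$

for feasible $\zeta$ near $\zeta^*$. Since $\Phi_t(\zeta^*)\le\Phi(\zeta^*)$, convexity yields the distance bound.

Finally, $\Psi\le\Phi+\varepsilon$ on the ball, and the two functions nearly agree at $\zeta$. All subgradients of $\Psi$ at $\zeta$ are therefore close to $\nabla\Phi(\zeta^*)=(\nabla f(y^*),0)$. By (G3), a linear function close to $\langle\nabla f(y^*),\cdot\rangle$ has all its minimizers over $Y$ in $F$. □

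In particular, nonexceptional instances have $d\ge1$.

## 3 Order of Convergence of the Limiting Run

Put $\theta^*=y^*/|y^*|$ and $o=\kappa\theta^*$, and write $z=o+h(z)\theta^*+\xi(z)$ with $\xi(z)\perp\theta^*$. The optimal tail is the half-space $h>0$. Let $L=\operatorname{span}F\cap(\theta^*)^\perp$, a space of dimension $d$, and let $P_L$ be the orthogonal projection onto it. Each $y\in\operatorname{aff}F$ near $y^*$ is a positive multiple of $\theta^*+u$, where $u\in L$ and $|u|\asymp|y-y^*|$.

A *history* is a sequence $y_1,\dots,y_t$ of points of $\mathcal A\setminus\{y^*\}$ that, from an index $s_0\le t$ on, have this form with $|u_s|\le1$. Then $o$ is interior to $B_t$. We fix $\varrho_0\le1$ such that $B_{s_0-1}$ contains the ball of radius $\varrho_0$ about $o$.

For $s\ge s_0$ write $u_s=\delta_se_s$ with $\delta_s=|u_s|$. The $s$-th inequality of $B_t$ becomes

$$\sigma_s(z):=r_s-\langle e_s,z\rangle-h(z)/\delta_s\ge0,\qquad r_s=\kappa\,\frac{\sqrt{1+\delta_s^2}-1}{\delta_s}\asymp\delta_s. \tag{5}$$

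On the hyperplane $h=0$, these inequalities describe the Voronoi cell of the origin among the points $2r_se_s$.

Let $\mathbb B$ be the closed unit ball about $o$, and define

$$V_t=\{\xi\perp\theta^*:o+\xi\in B_t\cap\mathbb B\},\qquad v_t=\operatorname{vol}_{n-1}V_t,$$

$$H_t=\max_{B_t\cap\mathbb B}h,\qquad w_t(s)=\max_{\xi\in V_t}\big(r_s-\langle e_s,\xi\rangle\big).$$

These quantities do not increase with $t$. By (5), $0<H_t\lesssim\delta_t$ and $v_t\lesssim w_t(s)$. Also, for each fixed $M$,

$$\operatorname{vol}\{z\in B_t\cap\mathbb B:h(z)\ge-MH_t\}\lesssim H_tv_t. \tag{6}$$

Indeed, a section at level $h\ge0$ is mapped into $o+V_t$ by the homothety with center $0$ and ratio $\kappa/(\kappa+h)$. A lower section is mapped there by a homothety centered at a highest point, with ratio at least $1/(1+M)$.

The constants in Lemma 4 and Proposition 1 below depend only on $n,p,\alpha$ and, locally uniformly, on $y^*$ and $\operatorname{aff}F$. Those in Propositions 2 and 3 also depend on $\varrho_0$.

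**Lemma 3** *Let $W$ be convex with nonempty interior, let $z_0\in\overline W$ have norm $\kappa$, and put $W'=W\cap\{|z-z_0|\le1\}$. If $\ell>0$ and $\varphi\ge0$ are affine on $W$, then*

$$\int_W\ell^{p-1}\varphi\,d\gamma\asymp\operatorname{vol}(W')\,\big(\sup_{W'}\ell\big)^{p-1}\sup_{W'}\varphi .$$

*Moreover, the barycenter of the measure $\ell^{p-1}d\gamma$ on $W$ has norm $\lesssim1$.*

**Proof:** Let $z_1,z_2$ maximize $\ell,\varphi$ on $\overline{W'}$. Both functions are at least a third of their maxima on $(z_1+z_2+W')/3$, which gives the lower bound.

The part of $W$ with $j-1\le|z-z_0|\le j$ lies in $z_0+j(\overline{W'}-z_0)$. There both functions are at most $j$ times their maxima, and the density is at most $e^{-(j-1-\kappa)_+^2/2}$. Summation over $j$ gives the upper bound, also with an extra factor $|z|$ in the integrand. □

**Lemma 4** *Given a history, let $\zeta=(y,\eta)$ minimize $\Phi_t$ on $\operatorname{aff}F\times\mathbb R$, and suppose $\delta_t$ and $|\zeta-\zeta^*|$ are small. Put $\theta=y/|y|$, $k=\eta/|y|$, and $\ell=\langle\theta,\cdot\rangle-k$. Let $m$ and $\bar z$ be the mass and barycenter of $\ell^{p-1}d\gamma$ on $W=B_t\cap\{\ell>0\}$, and put $g=\ell(\bar z)$. Then $m>0$, $|\bar z|\lesssim1$, and*

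$$|u|\lesssim m\asymp\kappa-k,\qquad g\lesssim\delta_t+m,\qquad u=\mu\big(P_L\bar z+O(g+m)\big)\ \text{ with }\mu\asymp m .$$

*Furthermore, $\ell=h+O(m)$ on bounded sets, $W\supset o+cV_t$, and $\sigma_s(\bar z)\gtrsim w_t(s)$ for $s_0\le s\le t$.*

**Proof:** Let $\theta_t=y_t/|y_t|$. The function $\kappa-\langle\theta_t,\cdot\rangle$ is nonnegative on $B_t$, and its conditional mean there is at least $\kappa\gamma(|z|\le\kappa)$. The conditional mean of $Z$ is bounded. Thus the aggregated scenario contributes nothing near $\zeta^*$.

With $M_j=\mathsf E[(G-k)^j\mathbf 1_{G>k}]$, we obtain

$$\partial_\eta\Phi_t=1-(1-\alpha)^{-1}(M_{p-1}-m)(M_p-mg)^{1/p-1}.$$

For the moment let $k$ vary near $\kappa$. If $k\le\kappa$ and $W\neq\emptyset$, then $\kappa\theta\in\overline W$, so $|\bar z|\lesssim1$ by Lemma 3. Since $W\subset\{\langle\theta_t,\cdot\rangle\le\kappa\}$, the mass $m$ is small, and so is

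$$g\le\langle\theta-\theta_t,\bar z\rangle+\kappa-k .$$

For $k\le\kappa$ it follows that $\partial_\eta\Phi_t-\partial_\eta\Phi\asymp m$, while $-\partial_\eta\Phi\asymp\kappa-k$ by Lemma 1. At $k=\kappa$, either $\partial_\eta\Phi_t>0$, or $W$ is empty for all $k\ge\kappa$. In both cases the minimizer has $k\le\kappa$, and hence $\kappa-k\asymp m$.

Using $\partial_\eta\Phi_t=0$, the gradient in $y$ can be written as $a+R\theta-m'\bar z^\perp$, where

$$R=k+(1-\alpha)^{-1}(M_p-mg)^{1/p},\qquad m'=\frac m{M_{p-1}-m},\qquad \bar z^\perp=\bar z-\langle\theta,\bar z\rangle\theta .$$

By (2) and the optimality of $k$, we have $0\le c_0-R\lesssim mg$.

The optimality conditions at $y$ and $y^*$ show that $Q=R\theta-c_0\theta^*-m'\bar z^\perp$ is orthogonal to the directions of $F$. Those directions and $\theta^*$ span $L+\mathbb R\theta^*$, so

$$|P_LQ|\lesssim|\langle Q,\theta^*\rangle|\lesssim mg+|u|^2+m|u|.$$

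Therefore $c_0u=m'P_L\bar z+O(mg+|u|^2+m|u|)$, which gives the estimates for $u$ and $g$. If $m$ were zero, we would have $\zeta=\zeta^*$. But then $W$ would have nonempty interior, since $o$ is interior to $B_t$. So $m>0$.

On bounded sets, $\ell=h+(\kappa-k)+\langle u,\xi\rangle+O(m^2)$. Hence $\ell=h+O(m)$ and $W\supset o+cV_t$. The last claim is Lemma 3 with $z_0=o$ and $\varphi=\sigma_s$. □

**Proposition 1** *If a history has $\delta_t$ and $v_t$ small, then minimization of $\Phi_t$ on $\operatorname{aff}F\times\mathbb R$ produces a point with*

$$\begin{gathered}u_{t+1}=\mu_t\big(b_t+O(\delta_t)\big),\qquad \mu_t\asymp H_t^pv_t,\qquad b_t\in L,\quad |b_t|\lesssim1,\\ \langle e_s,b_t\rangle\le r_s-c\,w_t(s)\qquad(s_0\le s\le t).\end{gathered} \tag{7}$$

**Proof:** If $|\zeta-\zeta^*|\le H_t$, then $\ell=h+O(H_t)$ on $\mathbb B$. Apply Lemma 3 with $z_0=o$ to $\ell+KH_t$, on the part of $B_t$ where this function is positive. Together with (2) and (6), this gives $\Phi(\zeta)-\Phi_t(\zeta)\lesssim H_t^{p+1}v_t$. By Lemma 1 for $\Phi$ and convexity, all minimizers satisfy $|\zeta-\zeta^*|\lesssim H_t\sqrt{v_t}$.

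Lemma 4 now applies, and $m\lesssim H_t\sqrt{v_t}$. Thus $\sup_{W\cap\mathbb B}\ell\asymp H_t$, and $W\cap\mathbb B$ contains a cone of height $H_t$ over $o+cV_t$. With (6), its volume is $\asymp H_tv_t$. Lemma 3 gives $m\asymp H_t^pv_t$ and $g\asymp H_t$. Hence $h(\bar z)=g+O(m)>0$, and (7) holds with $b_t=P_L\bar z$. □

Two vectors are called *obtuse* if their inner product is negative. We use the elementary fact that $L$ contains at most $d+1$ pairwise obtuse vectors, and that any $d+1$ such vectors positively span $L$.

Call a finite or infinite sequence *admissible* if $\delta_{s_0}$ and $v_{s_0}$ are small and, at each step $t\ge s_0$, its first $t$ points form a history and (7) holds. Since $\delta_{t+1}\lesssim\delta_t^pv_t$, such a sequence has $\delta_{t+1}\le\delta_t/2$.

**Proposition 2** *The limiting run of a nonexceptional instance is admissible for all large $s_0$. For every admissible sequence, from an index determined by $s_0$ and the constants onward,*

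$$v_t\lesssim\delta_{t-d},\qquad \delta_t^p\,\delta_{t-1}^{\,p+d+1}\lesssim\delta_{t+1}\lesssim\delta_t^p\,\delta_{t-d}. \tag{8}$$

**Proof:** For the first claim, by Lemma 2 and Proposition 1, it suffices to show that $v_t\to0$. Otherwise $w_t(s)\gtrsim1$ for all $s,t$. In Lemma 4, the quantities $m$, $g$, and $h(\bar z)$ tend to zero as $t\to\infty$. For fixed $s$, therefore,

$$\langle e_s,u_{t+1}\rangle/\mu\le r_s-c+o(1).$$

Each sufficiently late $e_s$ is then obtuse to all but finitely many later directions. This produces infinitely many pairwise obtuse vectors, a contradiction.

For an admissible sequence, (7) gives

$$\langle e_s,u_{t+1}\rangle/\mu_t\le K\delta_s-c\,w_t(s). \tag{9}$$

Since $w_t(s)$ does not increase with $t$, there is $K_1$ such that

$$w_t(s)\ge K_1\delta_s\quad\Longrightarrow\quad u_s\text{ is obtuse to }u_{s+1},\dots,u_{t+1}. \tag{10}$$

The $d+2$ vectors $u_{t-d},\dots,u_{t+1}$ cannot be pairwise obtuse. Hence $w_t(s)<K_1\delta_s$ for some $s\in[t-d,t]$. This proves $v_t\lesssim\delta_{t-d}$ and the upper bound on $\delta_{t+1}$. In particular, $\delta_t/\delta_{t-1}\to0$.

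For large $t$, the set $V_t$ contains

$$\{\xi\perp\theta^*:\ |P_L\xi|\le r_{t-1},\ \langle e_t,\xi\rangle\le0,\ |\xi|\le\varrho_0\}.$$

Thus $v_t\gtrsim\delta_{t-1}^d$ and $w_t(t)\gtrsim\delta_{t-1}$. Taking $\xi=-r_{t-1}e_t/2$ in (5) gives $H_t\gtrsim\delta_t\delta_{t-1}$. Finally, (9) with $s=t$ gives $\delta_{t+1}\gtrsim\mu_t\delta_{t-1}$, and the lower bound follows. □

### 3.1 The Shape of the Cell and the Exact Order

To close the gap in (8), we must show that the cell does not become too flat. A simplex is *acute* if its outer normals are pairwise obtuse. No triangle formed by its vertices has an obtuse angle (Fiedler, 2011, Chapter 3).

Label the vertices of a simplex $S$, and add one more label $\infty$. Let $D_{ij}$ be the distance between vertices $i$ and $j$, and put $D_{i\infty}=D_{\infty i}=1$. Define the largest cross-ratio

$$\chi(S)=\max_{i,j,k,l\text{ distinct}}\frac{D_{ij}D_{kl}}{D_{ik}D_{jl}},$$

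with $\chi=1$ when $d=1$. It is invariant under homotheties. Taking $l=\infty$ shows that any two edges have ratio at most $\chi^2$.

In an acute simplex, the foot of each altitude lies in the opposite facet, and the edges from a vertex have nonnegative inner products. Each height is therefore at least $d^{-1/2}$ times the shortest edge. The reciprocal of the inradius is the sum of the reciprocal heights, so

$$\text{the heights, inradius, and diameter agree within a factor }K\chi^2. \tag{11}$$

**Lemma 5** *Let $S$ be an acute simplex with outer unit normals $\nu_0,\dots,\nu_d$ and corresponding heights $w_0,\dots,w_d$. Suppose $-\langle\nu_i,b\rangle\asymp w_i$ for $i=1,\dots,d$. Then a simplex $S'$ with outer normals $\nu_1,\dots,\nu_d,b$ is acute, and $\chi(S')\lesssim\chi(S)$.*

**Proof:** Acuteness is immediate. Place the vertex opposite facet $0$ at the origin, and call the other vertices $P_1,\dots,P_d$. The hypothesis says that $b=\sum_j\omega_jP_j$ with $\omega_j\asymp1$. Since $0\le\langle P_i,P_j\rangle\le|P_i|^2$, we have $\langle b,P_i\rangle\asymp|P_i|^2$.

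Up to a homothety, $S'$ has vertices $0$ and $P_i'=P_i/\langle b,P_i\rangle$. In a triangle $0PQ$ without obtuse angles, the law of sines gives $|P-Q|\asymp\max\{|P|,|Q|\}\sin\angle(P,Q)$. Applying this in both simplices, we get

$$|P_i'|\asymp\frac1{|P_i|},\qquad |P_i'-P_j'|\asymp\frac{|P_i-P_j|}{|P_i||P_j|}.$$

Up to constants, these are the formulas for inversion. Exchange the labels $0$ and $\infty$ in $S'$. Then $D'_{ij}\asymp D_{ij}/(l_il_j)$ for all pairs, where $l_i=|P_i|$ and $l_0=l_\infty=1$. The factors $l_i$ cancel in every cross-ratio. □

When $e_{t-d},\dots,e_t$ positively span $L$, put

$$S_t=\{\xi\in L:\langle e_s,\xi\rangle\le r_s,\ t-d\le s\le t\},\qquad \chi_t=\chi(S_t),\qquad q_t=\max_{t-d\le s\le t}\frac{\delta_s}{\delta_{s-1}},$$

with the convention $\delta_{s_0-1}=1$.

**Proposition 3** *Consider a history of length $t_1\ge s_0+d$ with decreasing $\delta_s$. Suppose $e_{t_1-d},\dots,e_{t_1}$ are pairwise obtuse and $\chi_{t_1}^2q_{t_1}$ is small. Along any continuation satisfying (7), the errors are nonzero, $S_t$ is acute, $v_t\lesssim\delta_{t-d}$, $\chi_t\le K^{t-t_1}\chi_{t_1}$, $\chi_t^2q_t\to0$, and*

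$$\big|\ln\delta_{t+1}-p\ln\delta_t-(p+d+1)\ln\delta_{t-d}\big|\lesssim\ln(2\chi_t). \tag{12}$$

**Proof:** Suppose $S_t$ is acute and $\chi_t^2q_t$ is small, and let $w_s$ be its heights. The barycentric coordinates of the origin give $\sum_sr_s/w_s=1$. Hence $w_{t-d}\ge r_{t-d}$ and $\min_sw_s\le(d+1)r_{t-d}$. The second inequality gives $v_t\lesssim\delta_{t-d}$. By (11), the heights, inradius, and diameter all lie between $c\chi_t^{-2}\delta_{t-d}$ and $K\chi_t^2\delta_{t-d}$.

Thus $S_t$ lies within distance $\varrho_0/2$ of the origin, and within distance $r_s/2$ for each $s_0\le s<t-d$. It follows that

$$S_t\subset V_t,\qquad P_LV_t=S_t,\qquad w_t(s)=w_s,\qquad v_t\asymp\operatorname{vol}_dS_t.$$

By (5), $H_t/\delta_t$ is at most the diameter of $S_t$. Evaluating (5) at the incenter shows that it is at least the inradius.

By (7), $b_t\in S_t$. For $s>t-d$ we have $\delta_s/w_s\lesssim\chi_t^2q_t$, so (7) yields

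$$-\langle e_s,u_{t+1}/\mu_t\rangle\asymp w_s\qquad(t-d<s\le t).$$

Up to constants, $|u_{t+1}|/\mu_t$ therefore lies between the inradius and the diameter. Substituting these estimates in $\mu_t\asymp H_t^pv_t$ proves (12). Lemma 5 shows that $S_{t+1}$ is acute and $\chi_{t+1}\le K\chi_t$.

It remains to keep $\chi_t^2q_t$ small. We have $\delta_{t+1}/\delta_t\le K_2\delta_{t-d}$ with $K_2\ge1$, and $\delta_{t_1-d}\le q_{t_1}$. Induction gives

$$\chi_{t_1+j}^2\,q_{t_1+j}\le K^{2j}\chi_{t_1}^2\,(K_2q_{t_1})^{\max\{1,\,j-d\}}.$$

The right-hand side is $\lesssim\chi_{t_1}^2q_{t_1}$ and tends to zero. □

Let $\lambda_-$, $\lambda$, and $\lambda_+$ be the roots greater than $p$ of

$$\lambda_-^d(\lambda_--p)=1,\qquad \lambda^d(\lambda-p)=p+d+1,\qquad \lambda_+(\lambda_+-p)=p+d+1. \tag{13}$$

**Theorem 1** *Assume (G1)–(G3), and let $E_t=\ln(1/|y_t-y^*|)$ along the limiting run of a nonexceptional instance. Then $\lambda_-^t\lesssim E_t\lesssim\lambda_+^t$ for large $t$. If the instance is regular, then $E_t\asymp\lambda^t$. Every nonexceptional instance with $d=1$ is regular.*

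**Proof:** Taking logarithms in (8) gives

$$pE_t+E_{t-d}-K\le E_{t+1}\le pE_t+(p+d+1)E_{t-1}+K .$$

Since $E_t\to\infty$, the first claim follows by induction, comparing $E_t-K$ with a multiple of $\lambda_-^t$ and $E_t+K$ with a multiple of $\lambda_+^t$. If $d=1$, then (10) and $w_t(t)\gtrsim\delta_{t-1}$ give $e_{t+1}=-e_t$ for large $t$, which proves the last claim.

Suppose the instance is regular. The $e_s$ are normalized images of the errors under a fixed linear isomorphism. So, for infinitely many $t$,

$$\vartheta_t:=\min_{\xi\in L,\,|\xi|=1}\ \max_{t-d\le s\le t}\langle e_s,\xi\rangle\ge e^{-Kt}.$$

For such $t$, a homothetic copy of $S_t$ contains the unit ball and lies in the ball of radius $1/\vartheta_t$. Hence $\chi_t\le\vartheta_t^{-2}$. By (8), $q_t$ decays doubly exponentially, so $\chi_t^2q_t\to0$ along these indices.

Fix $s\in[t-d,t-1]$. Choose a unit vector $\xi\in L$ orthogonal to the other $d-1$ directions in this range, with $\langle e_t,\xi\rangle\ge0$. Then $\langle e_s,\xi\rangle\le-\vartheta_t$ and $r_{t-d-1}\xi\in V_{t-1}$. Thus $w_{t-1}(s)\ge\vartheta_tr_{t-d-1}\ge K_1\delta_s$ for large $t$. By (10), $S_t$ is acute.

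Proposition 3 now applies and gives $|E_{t+1}-pE_t-(p+d+1)E_{t-d}|\le Kt$. For large $t$, the positive sequences $E_t-Kt$ and $E_t+Kt$ are respectively a supersolution and a subsolution of the homogeneous recurrence. Comparison with multiples of $\lambda^t$ completes the proof. □

## 4 The Number of Iterations on Sampled Scenarios

The run on a sample obeys the same recurrences until its error is a small negative power of $N$. After that, a bounded number of iterations gives the exact sample optimum.

**Theorem 2** *Assume (G1)–(G3). There is a constant $K$, depending on the instance, such that almost surely the following hold for all large $N$.*

*(i) If the instance is nonexceptional, then*

$$\frac{\ln\ln N}{\ln\lambda_+}-K\le T_N\le\frac{\ln\ln N}{\ln\lambda_-}+K .$$

*(ii) If the instance is regular, then $|T_N-\ln\ln N/\ln\lambda|\le K$.*

*(iii) If the instance is exceptional and $p>1$, then $T_N\le K$.*

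**Proof:** *Properties of the sample.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of sets with shatter function $\mathcal S$, with probability at least $1-N^{-2}$, every member $P$ satisfies

$$|\gamma_N(P)-\gamma(P)|\lesssim\sqrt{\gamma(P)\Delta}+\Delta,\qquad \Delta=\frac{\ln\mathcal S(2N)+\ln N}{N}.$$

For intersections of $j$ open or closed half-spaces, $\ln\mathcal S(2N)\lesssim j\ln N$. The Borel–Cantelli lemma gives the following properties, almost surely for large $N$.

(a) All scenarios have norm at most $\ln N$.

(b) $|\gamma_N(P)-\gamma(P)|\le N^{-1/3}$ for intersections of at most $1+\ln N$ half-spaces.

(c) $\gamma(P)/2-K\ln N/N\le\gamma_N(P)\le2\gamma(P)+K\ln N/N$ for intersections of at most $n+1$ half-spaces.

(d) Every convex set $P$ contains at most $K(N\operatorname{vol}P+\ln N)$ scenarios. For each fixed $\varepsilon>0$, it contains a bounded number if $\operatorname{vol}P\le N^{-1-\varepsilon}$.

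To see (d), take a simplex of largest volume spanned by the scenarios in $P$. Its dilation by $n+2$ about its centroid contains all of them, so (c) gives the first claim. The probability that some simplex of scenarios has volume at most $N^{-1-\varepsilon}$ and has $M$ further scenarios in its dilation is at most $N^{n+1}(KN^{-\varepsilon})^M$. This is summable for large $M$.

*Following the limiting run.* In this proof $y_t$ denotes the iterates on the sample, and $B_t,\Phi_t$ are formed from them. The exponent $\varepsilon>0$ may decrease finitely many times.

Integrating (b) over level sets and using (a) gives $|\hat\Phi-\Phi|\le N^{-\varepsilon}$ on bounded sets. By Lemma 1, each cutoff $\eta_t$ is then within $N^{-\varepsilon}$ of $\kappa|y_t|$, and each minimizer $\hat\zeta$ of $\hat\Phi$ on $Y\times\mathbb R$ is within $N^{-\varepsilon}$ of $\zeta^*$. Hence $\gamma(\hat B_t\triangle B_t)\lesssim tN^{-\varepsilon}$. Since $\gamma(B_t)\gtrsim1$, the same integration over $\hat B_t$ yields

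$$|\hat\Phi_t-\Phi_t|\le N^{-\varepsilon}\quad\text{on bounded sets, for }t\le\ln N. \tag{14}$$

By (G2), the first iterate is that of the limiting run. Lemma 1 applies at each subsequent limiting master solution, up to the first visit to $y^*$. By induction, for each fixed $t$ in that range, the two runs differ by at most a negative power of $N$.

In case (iii), let $\tau$ be the time of that visit. Unless the algorithm has already stopped, $|y_\tau-y^*|\le N^{-\varepsilon_1}$ for some $0<\varepsilon_1\le\varepsilon$.

In cases (i) and (ii), fix a large $s_0$. The convergence just proved makes $\delta_{s_0}$ and $v_{s_0}$ small, and lets us choose $\varrho_0$ independently of $N$. By Lemmas 1 and 2 and (14), from this index on the minimizers of $\hat\Phi_t$ and $\Phi_t$ lie in $F\times\mathbb R$, near $\zeta^*$, and within $N^{-\varepsilon}$ of each other.

While the errors decrease, (5) shows that $B_t$ contains the ball of radius $c\delta_t^2$ about $o$. Thus $\mu_t\gtrsim\delta_t^{2p+2n}$. Put $\varepsilon_1=\varepsilon/(2p+2n+2)$, and let $\tau\ge s_0$ be the first index with $\delta_\tau<N^{-\varepsilon_1}$. For $t<\tau$, the sampling error is absorbed by the term $\mu_tO(\delta_t)$ in (7). The sample run is therefore admissible up to $\tau$, with constants independent of $N$. It cannot stop before $\tau$, since a final iterate is within $N^{-\varepsilon}$ of $y^*$.

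The estimates of Theorem 1 consequently hold up to $\tau$. In the regular case, this uses the fact that the hypotheses of Proposition 3 hold strictly at a fixed index of the limiting run, and hence also on the sample. Since

$$\ln(1/\delta_{\tau-1})\le\varepsilon_1\ln N<\ln(1/\delta_\tau),$$

the bounds (i) and (ii) hold for $\tau$. It remains to prove $T_N\le\tau+K$ in all three cases.

*Scenarios near the cutoff.* We claim that there is a small $\varepsilon_2>0$ with the following property. For $\varrho\le N^{-\varepsilon_1/7}$, the scenarios in $\hat B_\tau$ with $|\ell_{\hat\zeta}|\lesssim\varrho\ln N$ lie in a convex set of volume at most

$$\varrho\,v\ln^KN,\qquad\text{where }v=N^{-3\varepsilon_2}\text{ if }p=1,\quad v=1\text{ if }p>1. \tag{15}$$

For $p>1$ this follows from (a), and we choose $3\varepsilon_2\le(p-1)\varepsilon_1/7$.

For $p=1$, let $s<\tau$ be the last index with $\delta_s\ge N^{-\varepsilon_1/20}$. By (8), $v_s\lesssim\delta_{s-d}\le\delta_{s+1}^{\,c}$, so $v_s\le N^{-3\varepsilon_2}$ for a suitable $\varepsilon_2$. Each scenario $z$ in question is within $N^{-\varepsilon_1/8}$ of $B_s$ and has $|h(z)|\le N^{-\varepsilon_1/8}$. The set $B_s$ contains the ball of radius $cN^{-\varepsilon_1/10}$ about $o$, so convexity gives $o+\xi(z)/2\in B_s$. Hence $\xi(z)\in(\ln N)V_s$. For each $\xi$, the bound on $\ell_{\hat\zeta}$ confines $h$ to an interval of length $\lesssim\varrho\ln N$. This proves (15).

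In both cases, $\varrho^{p-1}v\le N^{-3\varepsilon_2}$.

*Termination.* Inequality (3) holds for $\hat\Phi$ near $\zeta^*$, with the restriction $|\zeta-\zeta'|\ge K\ln N/N$ if $p=1$. For $p=1$, apply (c) to the two halves of (4). For $p>1$, the proof needs only convergence of the empirical moments of order at most two on $D$.

For $\tau<t\le\ln N$, put $\varrho_t=(\hat\Phi(\zeta_t')-\hat\Phi(\hat\zeta))^{1/2}$, and add $\ln N/N$ if $p=1$. By Lemma 2, both $\zeta_t'$ and $\zeta_t$ are within $N^{-\varepsilon_1/3}$ of $\zeta^*$. Since $\hat\Phi(\zeta_t)\le\hat\Phi(\zeta_t')$, we have

$$|\zeta_t-\hat\zeta|+|\zeta_t'-\hat\zeta|\lesssim\varrho_t\le N^{-\varepsilon_1/7}.$$

The master value is at most $\hat\Phi(\hat\zeta)$, so the empirical form of (2) gives

$$\hat\Phi(\zeta'_{t+1})-\hat\Phi(\hat\zeta)\lesssim\int_{\hat B_t}(\ell_{\zeta'_{t+1}})_+^p\,d\gamma_N .$$

Let $\varrho=\max\{\varrho_t,\varrho_{t+1}\}$. A contributing scenario has $\ell_{\zeta_t}\le0<\ell_{\zeta'_{t+1}}$, so both $\ell_{\zeta'_{t+1}}$ and $|\ell_{\hat\zeta}|$ are $\lesssim\varrho\ln N$ there. By (15) and (d),

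$$\varrho_{t+1}^2\le\big(\varrho^{p+1}v+\varrho^p/N\big)\ln^KN .$$

Set $\varrho_*=N^{-1+\varepsilon_2}$ if $p=1$, and $\varrho_*=N^{-1-\varepsilon_2}$ if $p>1$. When $\varrho\ge\varrho_*$, the right-hand side is at most $N^{-\varepsilon_2/2}\varrho^2$. Therefore

$$\varrho_{t+1}\le\max\{N^{-\varepsilon_2/4}\varrho_t,\ \varrho_*\}.$$

After a bounded number of iterations, $\varrho_t$ remains at most $\varrho_*$. Every scenario separated after that has $|\ell_{\hat\zeta}|\lesssim\varrho_*\ln N$. By (15), these scenarios lie in one convex set of volume at most $N^{-1-\varepsilon_2/2}$, so their number is bounded by (d).

Finally, an iteration that separates no new scenario is the last. In that case $\hat\Phi_{t-1}$ agrees with $\hat\Phi$ near $\zeta_t$ if $p=1$, and touches it at a point of differentiability if $p>1$. Either way $\eta_t$ minimizes $\hat\Phi_{t-1}(y_t,\cdot)$, and the stopping test succeeds. □

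## 5 Examples: Regular Portfolio Problems

**Theorem 3** *Let $d\ge1$, let $p\ge1$ and $\alpha$ satisfy (G1), and let $C$ be the simplex of long-only portfolios of $n=2d+2$ assets. There is a nonempty open set of means and nonsingular covariance matrices for which (G2) and (G3) hold, the optimal face has dimension $d$, and the instance is regular.*

**Proof:** We first allow a singular covariance matrix. Fix a unit vector $\theta^*$ and a $d$-dimensional space $L\perp\theta^*$. Let $e_1,\dots,e_{d+1}\in L$ be the unit vertex vectors of a regular simplex centered at the origin. For $s=1,\dots,d+1$, introduce two assets with losses

$$X_s=\beta_s+(d+3-s)\big(\langle Z,\theta^*+\delta_se_s\rangle-c_0\big),\qquad X_s'=\langle Z,\theta^*+\delta_{d+1}e_s\rangle-c_0 .$$

Choose the positive numbers $\beta_1,\delta_1,\beta_2,\delta_2,\dots$ in this order, each sufficiently small given the preceding ones.

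A portfolio has loss $\beta(x)+\langle Z-c_0\theta^*,y(x)\rangle$, where $\beta(x)$ and $y(x)$ are linear. Its risk is $\beta(x)+c_0(|y|-\langle\theta^*,y\rangle)$. The unique optimum weights the primed assets equally and has $y^*=\theta^*$. The reduced costs of the other assets are $\beta_s>0$, so strict complementarity holds.

In the master problem, $c_0|y|$ is replaced by the sublinear function $R_t(y)=\rho(\langle Z^{B_t},y\rangle)\le c_0|y|$. Equality holds at $y_t$. Hence, for $t\ge1$, a subgradient $\psi$ of $R_t$ at a direction within $O(\delta_t)$ of $\theta^*$ satisfies $|\psi|\le c_0$ and $\langle\psi,\theta^*\rangle\ge c_0-O(\delta_t)$. Thus

$$|\psi-c_0\theta^*|\lesssim\sqrt{\delta_t}. \tag{16}$$

Suppose the first $t\le d$ iterates are the assets $X_1,\dots,X_t$. The number $\Gamma_t=c_0-R_t(\theta^*)$ is positive by strict Jensen's inequality, since $h$ changes sign on $B_t$. Linearize the master at asset $X_{t+1}$. The resulting minorant has the following values:

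- $\beta_s+O(\sqrt{\delta_t})>0$ at $X_s$ for $s\le t$;
- $\beta_s-(d+3-s)\Gamma_t+O(\delta_{t+1})$ at $X_s$ for $s>t$;
- $-\Gamma_t+O(\delta_{t+1})$ at each primed asset.

So $X_{t+1}$ is the unique master solution. The case $t=0$ also verifies (G2).

After $d+1$ steps, $B_{d+1}$ is the set defined by the history $\theta^*+\delta_se_s$. This history has $s_0=1$, $\chi_{d+1}=1$, and arbitrarily small $q_{d+1}$. Propositions 1 and 3 apply to its continuation by minimization over $\operatorname{aff}F=\theta^*+L$, with constants depending only on $d,p,\alpha$. The later errors are $\lesssim\delta_1\delta_{d+1}$, so the points lie in the relative interior of $F$. By (16), the unprimed assets keep positive reduced costs. This continuation is therefore the limiting run, and its points are unique by Lemma 1.

Now perturb the means and the coefficient vectors of $Z$ slightly, in any way that makes the covariance matrix nonsingular. Conditions (G2) and (G3) and the set of optimal assets persist. Any fixed number of iterates changes continuously, since the masters have unique solutions. By (16), the iterates after the first $d+1$ stay in the optimal face.

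Take $s_0=d+2$. The constants of Propositions 1 and 3 are then uniform over small perturbations. Since $\chi_t^2q_t\to0$ in the unperturbed run, the hypotheses of Proposition 3 hold strictly at some fixed index, and so also after a small perturbation. The perturbed run therefore never reaches its optimum and has $\chi_t\le e^{Kt}$. By (11), $\vartheta_t\gtrsim\chi_t^{-2}$, so the instance is regular. □

Table 1 lists some values of the exact order.

| | $d=1$ | $d=2$ | $d=10$ |
|---|---|---|---|
| $p=1$ (CVaR) | $(1+\sqrt{13})/2\approx2.30$ | $2$ | $1.40$ |
| $p=2$ | $1+\sqrt5\approx3.24$ | $2.69$ | $2.01$ |
| $p=3$ | $(3+\sqrt{29})/2\approx4.19$ | $3.49$ | $3.00$ |

Table 1: The order $\lambda$ on regular instances, computed from (13).

**Remark 1** The coefficient in the general upper bound of Theorem 2 is within a factor of three of the one attained on regular instances. Indeed, $\lambda_-=p+\lambda_-^{-d}$ implies $\lambda_-^{2d}\ge d+1$. Hence $\lambda_-^{3d}(\lambda_-^3-p)\ge3p^2\lambda_-^{2d}\ge p+d+1$, and $\lambda\le\lambda_-^3$.

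**Remark 2** CVaR and the higher-moment measures depend differently on the dimension. For $p=1$, the coefficient $1/\ln\lambda$ is asymptotic to $d/(2\ln d)$. For $p>1$, even the general coefficient $1/\ln\lambda_-$ is below $1/\ln p$ for every $d$.

## 6 Conclusions

For normal scenarios and under (G1)–(G3), scenario decomposition takes on the order of $\ln\ln N$ iterations on every nonexceptional instance. On regular instances, its iteration count is determined up to an additive constant by the order of the risk measure and the dimension of the optimal face.

These results are asymptotic, and the additive constant depends on the instance. We have not bounded the count for exceptional CVaR instances, and we do not claim that regularity is generic. For other return distributions and for log-exponential risk measures, the tails need not be tangent to an ellipsoid, and the corresponding counts remain open.
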